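\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\st}{\operatorname{st}(d,K)}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fm}{F^{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\cZ}{\mathcal Z}

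\title{On Polynomial-Step Convergence of the Non-Greedy Algorithm\\ for $L_1$-Norm PCA on Perturbed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-greedy algorithm (NGA) computes $K$ components of $L_1$-norm PCA from $n$ samples in $\R^d$. Yang proved that its iterates become constant after finitely many steps under a full rank assumption. The accompanying step bound for the objective value depends on a margin that has no a priori polynomial estimate. We replace finiteness by a polynomial bound in the sense of smoothed analysis. If arbitrary samples of norm at most one are perturbed by Gaussian noise of variance $\sigma^2$, then NGA stops at a first-order optimal point after at most
$(CK)^K n^5d^5(d+\sigma^{-2})$
steps in expectation, where $C$ is an absolute constant. No rank assumption is made, the initial point may be chosen after the noise is seen, and the exponents of $n$, $d$ and $1/\sigma$ do not depend on $K$.

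The same step bound holds for the proximal version of NGA, uniformly in the proximal parameter, and a similar bound holds with high probability for the number of sign changes in the proximal alternating minimization method with extrapolation (PAMe). For large $K$ we give a parameter-free safeguard under which NGA reaches an exact first-order optimal point within $n^2K/4$ sign updates on all unit-norm samples, without noise.
\end{abstract}

\section{Introduction}

$L_1$-norm PCA looks for $K$ orthonormal directions that maximize the sum of the absolute values of the projected samples. It is used in place of ordinary PCA when the data contain outliers. The problem is NP-hard already for $K=1$ \cite{mccoy,mkp}, and the exact method of \cite{mkp} takes time $O(n^{dK-K+1})$ on $n$ samples in fixed dimension $d$. In practice one therefore runs a local method.

The basic local method alternates between taking signs and taking a polar factor. It is due to Kwak \cite{kwak} for $K=1$ and to Nie et al.\ \cite{nie} for general $K$, and is called the non-greedy algorithm (NGA). Later methods include bit flipping \cite{bf} and the proximal alternating minimization method with extrapolation (PAMe), whose linear convergence was proved by Wang, Liu and So \cite{wls}. Kim and Klabjan \cite{kim} proved finite termination of the sign iteration for $K=1$.

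For general $K$, Yang \cite{yang} proved that the iterates of NGA become constant under a full rank assumption, and gave the bound $\lceil \Fm/\tau_0\rceil$ for the number of steps until the objective value is fixed \cite[Theorems 3.1 and 3.3]{yang}. Here $\Fm$ is the optimal value and $\tau_0$ is the smallest nonzero absolute value of a projected sample along the run. Thus $\tau_0$ is known only afterwards. The version of the bound that depends only on the data is exponential in $n$ even for well-conditioned random data (Remark~\ref{rem:old}). Yang also studied a proximal version, $S$-PNGA, with the bound $\lceil 2\Fm/\tau\rceil$, but its output is guaranteed to satisfy the first-order optimality criteria (FOC) only when $\tau$ is below a margin of the same kind. These results leave open why NGA stops quickly.

We address this question in the smoothed model of Spielman and Teng \cite{spielman}, in which arbitrary data are perturbed by a small amount of Gaussian noise. The results are as follows.

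1. We introduce a quantity $\omega(X)$ that depends only on the data and $K$. If $\omega(X)>0$, then NGA and $S$-PNGA change the sign variable at most $8(\Fm/\omega(X))^2$ times, from every initial point and for every $\tau$ (Theorem~\ref{th:det}).

2. For fixed $K$, the quantity $\omega(X)$ is unlikely to be less than inverse polynomial on perturbed data (Theorem~\ref{th:tail}). This gives the main result, Theorem~\ref{th:main}: the expected number of steps of NGA from the worst initial point is at most
\[
(CK)^K\,n^5d^5\,(d+\sigma^{-2}).
\]
The bound is polynomial for every fixed $K$, and more generally whenever $K\log K=O(\log (nd))$. The stopping point is a FOC point. Almost surely it is even a strict local maximizer if the last sign matrix has rank $K$.

3. A safeguard that needs no extra polar decomposition makes NGA stop at a FOC point within $(\Fm/2\nu)^2$ sign updates, where $\nu$ is the least norm of a nonzero sample (Theorem~\ref{th:safe}). This holds for all data, and on perturbed data it gives a bound that is polynomial in $K$ as well.

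4. PAMe with a small extrapolation parameter changes the sign variable at most $1+132\Fm(\Fm+\beta)/\omega(X)^2$ times, independently of $\tau$ (Theorem~\ref{th:pame}).

Table~\ref{tab} compares these bounds with the earlier ones.

\begin{table}[htbp]
\centering\small
\caption{Bounds on the number of changes of the sign variable. The last column gives expectations on perturbed data.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm & From \cite{yang} & Deterministic bound & Smoothed bound\\
\midrule
NGA & finite (full rank) & $8(\Fm/\omega)^2$ & $(CK)^Kn^5d^5(d+\sigma^{-2})$\\
$S$-PNGA & $\lceil 2\Fm/\tau\rceil$ & $8(\Fm/\omega)^2$ & $(CK)^Kn^5d^5(d+\sigma^{-2})$\\
Safeguarded NGA & -- & $(\Fm/2\nu)^2$ & $2+2n^4K^2(d+\sigma^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier analyses are those of the $k$-means method by Arthur and Vassilvitskii \cite{av} and by Arthur, Manthey and R\"oglin \cite{amr}. Indeed, for $K=1$ and in the absence of ties, NGA is the $2$-means method on the points $\pm\bx_i$. We borrow their plan of bounding the smallest possible gain of a step by a union bound over the samples that move in that step. In $k$-means, a small gain forces the centers to move little. The analogue fails for NGA when $K\ge2$, because a matrix can change by a large amount while its polar factor and its nuclear norm stay the same. The main new observation (Lemma~\ref{lem:geom}) is that a step of zero gain involving $p$ samples imposes two mutually orthogonal families of linear conditions. One family exactly pays for the unknown projection matrix, and the other leaves codimension $p$. Codimension is then turned into probability by a tube estimate, as in the smoothed analysis of condition numbers \cite{bcl,lotz}.

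We do not obtain a bound polynomial in $K$ for the unmodified algorithm. Remark~\ref{rem:K} shows that $\omega(X)$ cannot give one.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:nga} treats NGA and its two modifications, Section~\ref{sec:pame} treats PAMe, and Section~\ref{sec:con} concludes.

\emph{Notation.} Throughout, $d\ge2$ and $1\le K\le d$. The columns of $X,Y,Z,U$ are $\bx_i,\by_i,\bz_i,\bu_j$, and $\be_i$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F,\|\cdot\|_2,\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the entrywise norms. Distances between matrices are Frobenius distances. The Stiefel manifold is $\st=\{U\in\R^{d\times K}:U^\top U=I\}$. The function $\sgn$ acts entrywise, with $\sgn(0)=0$. The letter $C$ denotes absolute constants.

\section{Preliminaries}\label{sec:pre}

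\subsection{Polar decomposition}

Every $W\in\R^{d\times K}$ has a polar decomposition $W=UH$, with $U\in\st$ and $H$ symmetric positive semidefinite \cite{higham}. One has $\|H\|_2=\|W\|_2$ and $\ip WU=\operatorname{tr}H=\|W\|_*$. We write $U=\PD(W)$ for any such factor $U$. It is unique if $W$ has rank $K$. Expanding the square gives the following identity, which appears in the proof of \cite[Lemma 2.1]{yang}:
\begin{equation}\label{eq:polar}
\ip{UH}{U-V}=\tfrac12\|(U-V)H^{1/2}\|_F^2\qquad\text{for all }U,V\in\st,\ H\succeq0 .
\end{equation}
In particular, $\PD(W)$ maximizes $\ip W\cdot$ over $\st$.

\subsection{$L_1$-norm PCA, optimality conditions, and the perturbation model}

For $X=[\bx_1,\dots,\bx_n]\in\R^{d\times n}$, $L_1$-norm PCA is the problem
\[
\Fm:=\max_{U\in\st}F(U),\qquad F(U):=\|X^\top U\|_1=\max_{\|S\|_\infty\le1}\ip{XS}U .
\]
By this formula and the Cauchy--Schwarz inequality,
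\begin{equation}\label{eq:Fmax}
\|XS\|_2\le\|XS\|_*\le\Fm\le\sqrt{nK}\,\|X\|_F\qquad\text{whenever }\|S\|_\infty\le1 .
\end{equation}
As in \cite{luss,yang}, $U$ is a \emph{FOC point} if $U=\PD(XS)$ for some $S$ with $\|S\|_\infty\le1$ and $S_{ij}=\sgn(\bx_i^\top\bu_j)$ whenever $\bx_i^\top\bu_j\ne0$.

The perturbation model is
\begin{equation}\label{eq:model}
X=\bar X+\sigma G,
\end{equation}
where $\bar X$ is a fixed matrix whose columns have norm at most one, $\sigma>0$, and $G$ has independent standard normal entries. Gaussian concentration gives $\Prob(\|G\|_F>3\sqrt{nd})\le e^{-2nd}$. Since $K\le d$, it follows from \eqref{eq:Fmax} that
\begin{equation}\label{eq:R}
\Prob(\Fm>R)\le3^{-nK},\qquad R:=n\sqrt K\,(1+3\sigma\sqrt d),\qquad \frac{R^2}{\sigma^2}\le10n^2K(d+\sigma^{-2}).
\end{equation}

\subsection{Gaussian measure near a semialgebraic set}

We use the following standard facts \cite{bcr}. A polynomial image of a semialgebraic set is semialgebraic, and its dimension is no larger. If a semialgebraic set projects to a set of dimension $a$ with fibers of dimension at most $b$, then its dimension is at most $a+b$. A semialgebraic subset of $\R^N$ of dimension less than $N$ has measure zero. We also need a bound on connected components.

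\begin{theorem}[Milnor \cite{milnor}]\label{th:milnor}
The common zero set in $\R^m$ of any number of polynomials of degree at most $\ell$ has at most $\ell(2\ell-1)^{m-1}$ connected components.
\end{theorem}

The next lemma adapts Vitushkin's argument for covering numbers (see \cite{yomdin}). Related estimates for algebraic sets are in \cite{lotz,basu}. We use a simplex in place of the usual cube, because a simplex has few low-dimensional faces.

\begin{lemma}\label{lem:tube}
Let $\cZ\subset\R^N$ be a closed semialgebraic set of dimension at most $N-p$, where $p\ge1$. Suppose that its intersection with every $j$-dimensional affine subspace has at most $b_j$ connected components. If $\bg$ is Gaussian with arbitrary mean and covariance $\sigma^2I$, then for all $\rho>0$,
\[
\Prob(\dist(\bg,\cZ)\le\rho)\le(N+1)\sum_{j=p}^N\frac{b_j}{(j!)^2}\Big(\frac{N^2\rho}\sigma\Big)^j .
\]
\end{lemma}

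\begin{proof}
Let $P$ be a regular simplex circumscribed about the ball of radius $\rho$ centered at the origin. Its edges have length $\rho\sqrt{2N(N+1)}\le2N\rho$. If $\dist(\bg,\cZ)\le\rho$, then $\cZ$ meets $\bg+P$. Take a face $Q$ of $P$, possibly $P$ itself, of least dimension such that $\cZ$ meets $\bg+Q$. Then $\cZ$ misses the relative boundary of $\bg+Q$. Hence $\bg+Q$ contains a whole connected component of $\cZ\cap(\bg+\operatorname{aff}Q)$.

We bound the probability of this event for a fixed face $Q$ of dimension $j$. If $j<p$, it is zero, since $\bg$ must lie in the set $\cZ-Q$, of dimension at most $N-p+j<N$. Let $j\ge p$. Write $\bg=\bg'+\bg''$, with $\bg'$ parallel and $\bg''$ orthogonal to $Q$. These two vectors are independent. Conditioning on $\bg''$ fixes the affine subspace $\bg+\operatorname{aff}Q$. Choose one point in each of the at most $b_j$ components of its intersection with $\cZ$. The set $\bg+Q$ contains a given point only if $\bg'$ lies in a given translate of $-Q$. This has probability at most
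\[
\frac{\operatorname{vol}_j(Q)}{(\sqrt{2\pi}\,\sigma)^j}\le\frac{(2N\rho)^j}{j!\,(\sqrt{2\pi}\,\sigma)^j}\le\frac1{j!}\Big(\frac{N\rho}\sigma\Big)^j .
\]
Finally, $P$ has $\binom{N+1}{j+1}\le(N+1)N^j/j!$ faces of dimension $j$.
\end{proof}

\section{The Non-Greedy Algorithm and Polynomial-Step Convergence}\label{sec:nga}

For $\tau\ge0$ and $S^0\in\{0,\pm1\}^{n\times K}$, consider the iteration
\begin{equation}\label{alg:nga}
\boxed{\;U^{k+1}=\PD(XS^k),\qquad S^{k+1}=\sgn(\tau S^k+X^\top U^{k+1}).\;}
\end{equation}
NGA is the case $\tau=0$ with $S^0=\sgn(X^\top U^0)$, and $S$-PNGA \cite{yang} is the case $\tau>0$. Define
\[
T(X):=\sup\ \#\{k\ge0:S^{k+1}\ne S^k\},
\]
where the supremum is over all $\tau\ge0$, all $S^0$, and all choices of the polar factors. Steps without a change can be deleted from a run, so the sets $\{X:T(X)\ge t\}$ are semialgebraic and $T$ is measurable. To speak of the iterates stopping, we adopt the convention of \cite{yang}.

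\begin{setting}\label{set}
The routine $\PD$ is deterministic: equal inputs give equal outputs.
\end{setting}

Under Setting~\ref{set}, $S^{k+1}$ is a function of $S^k$, so the first step without a change is final. Therefore $S^k$ is constant for $k\ge T(X)$, and $U^k$ is constant for $k\ge T(X)+1$.

\subsection{A bound that depends only on the data}

For matrices $Y,Z$ of the same size, put
\[
\res(Y,Z):=\Big(\|YZ^\top-ZY^\top\|_F^2+\sum_i(\by_i^\top\bz_i)^2\Big)^{1/2}.
\]
The quantity that will replace the margin $\tau_0$ is
\begin{equation}\label{eq:omega}
\omega(X):=\min\big\{\res(X,U\Delta^\top):\ U\in\st,\ \Delta\in\{0,\pm1,\pm2\}^{n\times K},\ \Delta\ne0\big\}.
\end{equation}
Here $\Delta$ stands for the difference of two successive sign matrices. The sign matrices themselves do not appear, and $\res(X,U\Delta^\top)$ involves only the samples whose row of $\Delta$ is nonzero. This is what will make a union bound affordable.

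\begin{theorem}[Step bound for NGA and $S$-PNGA]\label{th:det}
If $\omega(X)>0$, then every step of \eqref{alg:nga} with $S^{k+1}\ne S^k$ satisfies
\begin{equation}\label{eq:gain}
\|XS^{k+1}\|_*-\|XS^k\|_*\ge\frac{\omega(X)^2}{8\Fm}.
\end{equation}
Consequently, $T(X)\le\min\{3^{nK},\,8(\Fm/\omega(X))^2\}$.
\end{theorem}

\begin{proof}
Put $U=U^{k+1}$, $\Delta=S^{k+1}-S^k$ and $Z=U\Delta^\top$. Let $XS^k=UH$ and $XS^{k+1}=U'H'$ be polar decompositions. For $s\in\{0,\pm1\}$ and $v\in\R$ we have
\begin{equation}\label{eq:sign}
(\sgn(\tau s+v)-s)\,v\ge0 .
\end{equation}
This is clear for $s=0$, and for $s=\pm1$ a change requires $sv\le-\tau\le0$. Hence $\bx_i^\top\bz_i=\sum_j\Delta_{ij}\bx_i^\top\bu_j\ge0$ for every $i$. By \eqref{eq:polar}, the left side of \eqref{eq:gain} equals $a+b$, where
\[
a:=\ip{X\Delta}U=\sum_i\bx_i^\top\bz_i,\qquad b:=\ip{XS^{k+1}}{U'-U}=\tfrac12\|(U'-U)H'^{1/2}\|_F^2 .
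\]
Both are nonnegative and $a+b\le\Fm$. Thus $\sum_i(\bx_i^\top\bz_i)^2\le a^2\le\Fm a$. Next,
\[
XZ^\top=(U'H'-UH)U^\top=(U'-U)H'U^\top+U(H'-H)U^\top,
\]
and the last term is symmetric. Using $\|H'\|_2\le\Fm$, we obtain
\[
\|XZ^\top-ZX^\top\|_F^2\le4\|(U'-U)H'\|_F^2\le8\Fm b .
\]
So $\omega(X)^2\le\res(X,Z)^2\le8\Fm(a+b)$, which is \eqref{eq:gain}. The bounds on $T(X)$ follow because $\|XS^k\|_*\in[0,\Fm]$ and no sign matrix can recur once it has been left.
\end{proof}

\subsection{The size of $\omega(X)$ on perturbed data}

Fix $\Delta\in\{0,\pm1,\pm2\}^{p\times K}$ with no zero row. Define
\[
\mathcal O:=\{U\Delta^\top:U\in\st\},\qquad
L_Z:=\{Y\in\R^{d\times p}:\res(Y,Z)=0\},\qquad
\cZ_\Delta:=\bigcup_{Z\in\mathcal O}L_Z .
\]
The set $\mathcal O$ is one orbit of the orthogonal group of $\R^d$ acting from the left. Equivalently, $\mathcal O=\{Z\in\R^{d\times p}:Z^\top Z=\Delta\Delta^\top\}$. Each $L_Z$ is a linear subspace. The set $\cZ_\Delta$ is semialgebraic, and it is closed because $\mathcal O$ is compact. Put
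\[
\kappa:=K(4K)^{(K-1)/2}.
\]

\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{enumerate}
\item $\dim\cZ_\Delta\le dp-p$.
\item $\dist(Y,L_Z)\le\kappa\res(Y,Z)$ for all $Y\in\R^{d\times p}$ and $Z\in\mathcal O$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Z\in\mathcal O$, consider the subspaces
\[
A_Z:=\{\Omega Z:\Omega^\top=-\Omega\},\qquad B_Z:=\{Z\operatorname{diag}(\mathbf t):\mathbf t\in\R^p\}.
\]
For skew-symmetric $\Omega$ we have
\begin{equation}\label{eq:adj}
\ip Y{\Omega Z}=\tfrac12\ip{YZ^\top-ZY^\top}\Omega,\qquad \ip Y{Z\operatorname{diag}(\mathbf t)}=\sum_it_i\,\by_i^\top\bz_i .
\end{equation}
Hence $L_Z=(A_Z+B_Z)^\perp$. Moreover $A_Z\perp B_Z$, since $\bz_i^\top\Omega\bz_i=0$ for every $i$.

Item 1: $A_Z$ is the tangent space of the orbit $\mathcal O$ at $Z$, so $\dim A_Z=\dim\mathcal O$. The norm of $\bz_i$ is that of the $i$th row of $\Delta$, which is at least one, so $\dim B_Z=p$. Thus $\dim L_Z=dp-\dim\mathcal O-p$ for every $Z\in\mathcal O$. The set $\{(Z,Y):Z\in\mathcal O,\ Y\in L_Z\}$ therefore has dimension at most $dp-p$, and $\cZ_\Delta$ is its projection.

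Item 2: Let $r$ be the rank of $\Delta$, and let $\Delta_0$ be a nonsingular $r\times r$ submatrix. Since $|\det\Delta_0|\ge1$, Cramer's rule and Hadamard's inequality bound each entry of $\Delta_0^{-1}$ by $(4K)^{(K-1)/2}$. So $\|\Delta_0^{-1}\|_2\le\kappa$, and the $r$th singular value of $\Delta$ is at least $1/\kappa$. Hence each eigenvalue $\lambda_1,\dots,\lambda_d$ of $ZZ^\top$ is either zero or at least $\kappa^{-2}$.

Let $\Omega Z$ be the orthogonal projection of $Y$ onto $A_Z$, and write $\Omega$ in an orthonormal eigenbasis of $ZZ^\top$. We may take $\Omega_{ab}=0$ whenever $\lambda_a=\lambda_b=0$, because these entries do not affect $\Omega Z$. Then
\[
\|\Omega Z\|_F^2=\tfrac12\sum_{a,b}(\lambda_a+\lambda_b)\Omega_{ab}^2\ge\frac{\|\Omega\|_F^2}{2\kappa^2}.
\]
By \eqref{eq:adj}, also $\|\Omega Z\|_F^2=\ip Y{\Omega Z}\le\frac12\|YZ^\top-ZY^\top\|_F\|\Omega\|_F$. Together these give $\|\Omega Z\|_F\le\kappa\|YZ^\top-ZY^\top\|_F$. The projection of $Y$ onto $B_Z$ has squared norm $\sum_i(\by_i^\top\bz_i)^2/\|\bz_i\|^2\le\sum_i(\by_i^\top\bz_i)^2$. Adding the two squared norms proves the claim, as $\kappa\ge1$.
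\end{proof}

To apply Lemma~\ref{lem:tube} we must count components of affine sections. Describing $\cZ_\Delta$ by the $dK$ entries of $U$ would cost a factor exponential in $d$. The next lemma avoids this.

\begin{lemma}\label{lem:comp}
There is a closed semialgebraic set $\cZ'_\Delta\supseteq\cZ_\Delta$ of dimension at most $dp-p$ whose intersection with every $j$-dimensional affine subspace has at most $7^{j+2pK}$ connected components.
\end{lemma}

\begin{proof}
Suppose first that $d\le2p$, and take $\cZ'_\Delta=\cZ_\Delta$. Its section by a $j$-dimensional affine subspace is the projection of the set of pairs $(Y,U)$ with $Y$ in that subspace, $U^\top U=I$ and $Y\in L_{U\Delta^\top}$. This set is defined by quadratic equations in $j+dK\le j+2pK$ variables. Projection does not increase the number of components, so Theorem~\ref{th:milnor} gives the claim.

Suppose now that $d>2p$. Let $\mathcal D$ be the set of $d\times p$ matrices of rank less than $p$, and take $\cZ'_\Delta=\cZ_\Delta\cup\mathcal D$. The set $\mathcal D$ is closed and has codimension $d-p+1>p$. It is the projection of
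\[
\{(Y,\mathbf t)\in\R^{d\times p}\times\R^p:\ Y\mathbf t=0,\ \|\mathbf t\|^2=1\}.
\]
Let $Y\in L_Z$ have rank $p$, where $Z=U\Delta^\top$. From $ZY^\top=YZ^\top$ we see that the columns of $Z$ lie in the column space of $Y$. Hence $Z=YM\Delta^\top$ with $M=(Y^\top Y)^{-1}Y^\top U$. It follows that $\cZ'_\Delta$ is the union of $\mathcal D$ and the projection of
\[
\{(Y,M)\in\R^{d\times p}\times\R^{p\times K}:\ Z^\top Z=\Delta\Delta^\top\text{ and }Y\in L_Z,\text{ where }Z=YM\Delta^\top\}.
\]
Both displayed sets are defined by equations of degree at most four. By Theorem~\ref{th:milnor}, a $j$-dimensional section of $\cZ'_\Delta$ has at most $4\cdot7^{j+p-1}+4\cdot7^{j+pK-1}\le7^{j+2pK}$ components.
\end{proof}

\begin{theorem}[Lower tail of $\omega$]\label{th:tail}
In the model \eqref{eq:model}, for every $\eta>0$,
\[
\Prob(\omega(X)\le\eta)\le c_K\,n^2d^5\,\frac{\eta^2}{\sigma^2},\qquad c_K:=5\,(52\cdot245^K\kappa)^2\le(CK)^K .
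\]
In particular, $\omega(X)>0$ almost surely.
\end{theorem}

\begin{proof}
Put $q=52d^2\kappa\eta/\sigma$ and $y=245^Knq$. The claimed bound is $5dy^2$, so we may assume $y\le1$, and then $q\le1/2$.

Suppose that $\omega(X)\le\eta$, and delete the zero rows of a minimizing $\Delta$ in \eqref{eq:omega}. We obtain a set $J$ of $p\ge1$ indices, a $p\times K$ matrix $\Delta$ with no zero row, and $Z\in\mathcal O$ such that $\res(X_J,Z)\le\eta$. Here $X_J$ consists of the columns of $X$ indexed by $J$.

If $J=\{i\}$, then $Z$ is a vector $\bz$ with $\|\bz\|\ge1$, and
\[
\res(X_J,Z)^2=2\|\bx_i\|^2\|\bz\|^2-(\bx_i^\top\bz)^2\ge\|\bx_i\|^2 .
\]
The first two coordinates of $\bx_i$ have joint density at most $1/(2\pi\sigma^2)$. So this case has probability at most
\begin{equation}\label{eq:short}
\Prob\big(\min_i\|\bx_i\|\le\eta\big)\le\frac{n\eta^2}{2\sigma^2},
\end{equation}
which is at most $y^2$.

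If $p\ge2$, then $\dist(X_J,\cZ'_\Delta)\le\kappa\eta$ by Lemma~\ref{lem:geom}. For fixed $J$ and $\Delta$, apply Lemmas~\ref{lem:tube} and~\ref{lem:comp} with $N=dp$. Since $j!\ge(p/e)^j$ for $j\ge p$, and $7e^2<52$, the probability is at most
\[
(dp+1)\,49^{pK}\sum_{j\ge p}q^j\le2(dp+1)\,49^{pK}q^p .
\]
There are at most $n^p/p!$ choices of $J$ and $5^{pK}$ choices of $\Delta$. Therefore
\[
\Prob(\omega(X)\le\eta)\le y^2+\sum_{p\ge2}\frac{2(dp+1)}{p!}\,y^p\le\big(1+2d(e-1)+2(e-2)\big)y^2\le5dy^2 .\qedhere
\]
\end{proof}

\subsection{Polynomial-step convergence of NGA and $S$-PNGA}

\begin{theorem}[Polynomial-step convergence]\label{th:main}
There is an absolute constant $C$ such that the following statements hold in the model \eqref{eq:model}.
\begin{enumerate}
\item $\E\,[T(X)+1]\le(CK)^K\,n^5d^5\,(d+\sigma^{-2})$.
\item Under Setting~\ref{set}, almost surely, from every initial point and for every $\tau\ge0$, the iterates $(U^k,S^k)$ of \eqref{alg:nga} are constant for $k\ge T(X)+1$. For NGA, the stopping point is a FOC point.
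\item Almost surely, every stopping point of NGA whose sign matrix has rank $K$ is a strict local maximizer of $F$ on $\st$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: By Theorem~\ref{th:tail}, Theorem~\ref{th:det} applies almost surely. By \eqref{eq:R}, the event $\Fm>R$ contributes at most $1$ to $\E\,T(X)$. Hence
\begin{align*}
\E\,T(X)&\le1+\E\min\Big\{3^{nK},\frac{8R^2}{\omega(X)^2}\Big\}
\le2+\int_1^{3^{nK}}\Prob\Big(\omega(X)^2\le\frac{8R^2}t\Big)\,dt\\
&\le2+8c_Kn^2d^5\,\frac{R^2}{\sigma^2}\,nK\ln3
\le2+88\,c_KK^2\,n^5d^5(d+\sigma^{-2}).
\end{align*}

Item 2: The first claim was noted after Setting~\ref{set}. For $\tau=0$ the stopping point satisfies $U=\PD(XS)$ with $S=\sgn(X^\top U)$, so it is a FOC point.

Item 3: Fix $S\in\{0,\pm1\}^{n\times K}$ of rank $K$ and indices $i,j$. Consider the pairs $(U,X)$ such that $U\in\st$, the matrix $XSU^\top$ is symmetric, and $\bx_i^\top\bu_j=0$. For fixed $U$, these conditions say that $X$ is orthogonal to $\bu_j\be_i^\top$ and to the space $\{\Omega US^\top:\Omega^\top=-\Omega\}$. This space has dimension $\dim\st$. It does not contain $\bu_j\be_i^\top$: otherwise $\be_j\be_i^\top=(U^\top\Omega U)S^\top$, and the skew-symmetric matrix $U^\top\Omega U$ would have rank one. So the pairs form a set of dimension at most $dn-1$, and its projection to the $X$-space has measure zero.

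If $U=\PD(XS)$, then $XSU^\top$ is symmetric. Also, $XS$ has rank $K$ almost surely. Thus, almost surely, for all of the finitely many $S$ of rank $K$, the matrix $XS$ has rank $K$ and $X^\top\PD(XS)$ has no zero entry. Near a stopping point $U$ with such a sign matrix, $F$ coincides with $\ip{XS}\cdot$, and $U$ is the unique maximizer of this function by \eqref{eq:polar}.
\end{proof}

\begin{remark}\label{rem:old}
The data-dependent bound in \cite[Remark 3.3]{yang} does not give Theorem~\ref{th:main}, even for $K=1$. That bound is $\lceil\Fm/\tau_*\rceil$, where $\tau_*$ is the least nonzero value of $|\bx_i^\top\PD(X\mathbf s)|$ over all $i$ and $\mathbf s\in\{0,\pm1\}^n$. Let $d\ge n$. The $2^n$ numbers $\bx_1^\top X\mathbf s$ with $\mathbf s\in\{0,1\}^n$ are almost surely distinct, and they lie in an interval of length $\|X^\top\bx_1\|_1\le\Fm\|X\|_2$. The difference of the closest two gives $\mathbf s\in\{0,\pm1\}^n$ with $0<|\bx_1^\top X\mathbf s|\le\Fm\|X\|_2/(2^n-1)$. Hence $\Fm/\tau_*\ge(2^n-1)/\operatorname{cond}(X)$, where $\operatorname{cond}$ is the spectral condition number.
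\end{remark}

\begin{remark}\label{rem:K}
A bound through $\omega(X)$ must be exponential in $K$. Let $X\ne0$ and $n\ge dK$, and fix $U\in\st$. Assign to each $S\in\{\pm1\}^{n\times K}$ the entries of $XS$ and the $n$ numbers $\sum_jS_{ij}\bx_i^\top\bu_j$. These are at most $2n$ numbers in $[-\Fm,\Fm]$. Cut this interval into $m=\lceil2^{K/2}\rceil-1$ equal parts. Since $m^{2n}<2^{nK}$, two sign matrices fall into the same parts in every coordinate. Their difference shows that
\[
\omega(X)^2\le(4dK+n)(2\Fm/m)^2\le80\,n\,2^{-K}(\Fm)^2 .
\]
This limits the method. It is not a lower bound on $T(X)$.
\end{remark}

\subsection{Polynomial-step convergence of a safeguarded NGA}

For large $K$, the difficulty is that the effects of many simultaneous sign changes may cancel. A single change cannot cancel. We therefore take the NGA step when it is certified to gain enough, and flip one sign otherwise. Single flips are the basic move of \cite{bf}. For $K=1$ the following inequality is just the expansion of a square, on which that method is based.

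\begin{proposition}\label{prop:flip}
Let $W\in\R^{d\times K}$ and $U=\PD(W)$, and let $\by\in\R^d$ satisfy $\by^\top\bu_j\ge0$. Then
\[
\|W+\by\be_j^\top\|_*^2\ge\|W\|_*^2+\|\by\|^2 .
\]
\end{proposition}

\begin{proof}
Write $\by=a\bu_j+b\mathbf w$, where $a\ge0$ and $\mathbf w$ is a unit vector orthogonal to $\bu_j$. Let $\Pi$ be the orthogonal projector onto the plane of $\bu_j$ and $\mathbf w$. Let $Q_\theta$ rotate this plane by the angle $\theta$, from $\bu_j$ toward $\mathbf w$, and fix its orthogonal complement. The symmetric part of $Q_\theta$ is $I-(1-\cos\theta)\Pi\succeq(\cos\theta)I$. Since $WU^\top$ is positive semidefinite with trace $\|W\|_*$, we have $\ip W{Q_\theta U}\ge\|W\|_*\cos\theta$. Hence
\[
\|W+\by\be_j^\top\|_*\ge\ip{W+\by\be_j^\top}{Q_\theta U}\ge(\|W\|_*+a)\cos\theta+b\sin\theta .
\]
Maximizing over $\theta$ and using $a\ge0$ proves the claim.
\end{proof}

Let $X\ne0$ and $\nu:=\min\{\|\bx_i\|:\bx_i\ne0\}$. Starting from any $S^0\in\{\pm1\}^{n\times K}$, the safeguarded NGA repeats the following steps.

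\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
1. Compute $U^{k+1}=\PD(XS^k)$. Call $(i,j)$ \emph{wrong} if $S^k_{ij}\,\bx_i^\top\bu_j^{k+1}<0$. If no entry is wrong, output $U^{k+1}$.

2. If $F(U^{k+1})^2\ge\ip{XS^k}{U^{k+1}}^2+4\nu^2$, obtain $S^{k+1}$ by flipping all wrong entries of $S^k$. Otherwise flip any one wrong entry.
\end{minipage}}
\end{center}

\begin{theorem}[Polynomial-step convergence of the safeguarded NGA]\label{th:safe}
For every $X\ne0$ and every $K$, the safeguarded NGA outputs a FOC point after at most $(\Fm/2\nu)^2$ sign updates. If all samples have the same norm, this is at most $n^2K/4$. In the model \eqref{eq:model}, the expected number of updates from the worst initial point is at most $2+2n^4K^2(d+\sigma^{-2})$.
\end{theorem}

\begin{proof}
Every update increases $\|XS^k\|_*^2$ by at least $4\nu^2$. If all wrong entries are flipped, this follows from the test in step 2, because $\|XS^{k+1}\|_*\ge\ip{XS^{k+1}}{U^{k+1}}=F(U^{k+1})$. If only $(i,j)$ is flipped, it follows from Proposition~\ref{prop:flip} with $\by=-2S^k_{ij}\bx_i\ne0$. The first two bounds now follow from \eqref{eq:Fmax}. The output is a FOC point because no entry is wrong.

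No sign matrix recurs, so there are fewer than $3^{nK}$ updates. Repeating the integration in the proof of Theorem~\ref{th:main}, with \eqref{eq:short} in place of Theorem~\ref{th:tail}, bounds the expectation by $2+\frac{nR^2}{8\sigma^2}\,nK\ln3$. The last claim follows from \eqref{eq:R}.
\end{proof}

\section{PAMe and the Number of Sign Changes}\label{sec:pame}

In the form used in \cite{yang}, PAMe \cite{wls} starts from $S^0\in\{0,\pm1\}^{n\times K}$ and $E^0=U^0\in\st$, and iterates
\begin{equation}\label{alg:pame}
\boxed{\begin{aligned}
S^{k+1}&=\sgn(\tau S^k+X^\top E^k),\\
U^{k+1}&=\PD(\beta U^k+XS^{k+1}),\\
E^{k+1}&=U^{k+1}+\gamma(U^{k+1}-U^k).
\end{aligned}}
\end{equation}
As Yang observed, $U^k$ need not become constant, so we count changes of the sign variable. The estimate in the proof of \cite[Proposition 4.1]{yang} grows like $1/\tau$, while small $\tau$ is needed there to guarantee a FOC point. The following bound does not involve $\tau$.

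\begin{theorem}[Sign changes of PAMe]\label{th:pame}
Let $\omega(X)>0$, $\tau\ge0$, $\beta>0$ and $0\le\gamma\le\beta/(2\beta+4\Fm)$. Then every run of \eqref{alg:pame} satisfies
\[
\#\{k:S^{k+1}\ne S^k\}\le1+\frac{132\,\Fm(\Fm+\beta)}{\omega(X)^2}.
\]
In the model \eqref{eq:model}, for every $\delta>0$, with probability at least $1-\delta-3^{-nK}$ the right side is at most $1+132\,c_Kn^2d^5R(R+\beta)/(\sigma^2\delta)$.
\end{theorem}

\begin{proof}
Put $W^k=XS^k$, $\Delta^k=S^{k+1}-S^k$ and $D^k=U^k-U^{k-1}$, with $D^0=0$. For $k\ge1$, let $\beta U^{k-1}+W^k=U^kH^k$ be the polar decomposition. Then $\|H^k\|_2\le\Fm+\beta$, and
\begin{equation}\label{eq:W}
W^k=U^k(H^k-\beta I)+\beta D^k=U^{k-1}(H^k-\beta I)+D^kH^k .
\end{equation}
Define $a_k=\ip{X^\top E^k}{\Delta^k}$ and $g_k=\ip{W^k}{D^k}$. By \eqref{eq:sign}, $a_k$ is a sum of nonnegative entrywise products. We have $g_0=0$, and \eqref{eq:polar} gives
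\[
g_k=\tfrac12\|D^k(H^k)^{1/2}\|_F^2+\tfrac\beta2\|D^k\|_F^2\qquad(k\ge1).
\]

We first bound the sums of $a_k$ and $g_k$. By the second form of \eqref{eq:W} and by \eqref{eq:polar},
\begin{align*}
\ip{W^{k+1}}{D^k}&=\tfrac12\|D^k(H^{k+1})^{1/2}\|_F^2-\tfrac\beta2\|D^k\|_F^2+\ip{D^{k+1}H^{k+1}}{D^k}\\
&\le g_{k+1}+(\Fm+\tfrac\beta2)\|D^k\|_F^2 .
\end{align*}
Subtracting $g_k\ge\frac\beta2\|D^k\|_F^2$ gives $\ip{X\Delta^k}{D^k}\le g_{k+1}+2\Fm g_k/\beta$. Moreover,
\[
\ip{W^{k+1}}{U^{k+1}}-\ip{W^k}{U^k}=g_{k+1}+a_k-\gamma\ip{X\Delta^k}{D^k}.
\]
Sum over $k$. Since $|\ip{W^k}{U^k}|\le\Fm$ and $\gamma(1+2\Fm/\beta)\le1/2$, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\big(a_k+\tfrac12g_k\big)\le2\Fm .
\end{equation}

Now let $k\ge1$ and $\Delta^k\ne0$, and put $Z=U^k(\Delta^k)^\top$. By \eqref{eq:W},
\[
X\Delta^k=U^k(H^{k+1}-H^k)+D^{k+1}H^{k+1}-\beta D^k .
\]
The first term contributes a symmetric matrix to $XZ^\top$, so
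\[
\|XZ^\top-ZX^\top\|_F^2\le4\|D^{k+1}H^{k+1}-\beta D^k\|_F^2\le16(\Fm+\beta)(g_k+g_{k+1}).
\]
The convex hull of $\st$ is the unit ball of the spectral norm, so $\|X^\top D^k\|_1\le\Fm\|D^k\|_F$. From $U^k=E^k-\gamma D^k$ and $4\gamma\Fm\le\beta$ we get
\[
\sum_i|\bx_i^\top\bz_i|\le a_k+2\gamma\|X^\top D^k\|_1\le a_k+\tfrac\beta2\|D^k\|_F .
\]
As $a_k\le2\Fm$, this gives $\sum_i(\bx_i^\top\bz_i)^2\le4\Fm a_k+\beta g_k$. Altogether,
\[
\omega(X)^2\le4\Fm a_k+(\Fm+\beta)(17g_k+16g_{k+1}).
\]
By \eqref{eq:sum}, the right sides sum to at most $132\Fm(\Fm+\beta)$. Allowing one more change at $k=0$ proves the first claim. The second follows from Theorem~\ref{th:tail} and \eqref{eq:R}.
\end{proof}

\section{Conclusions}\label{sec:con}

On slightly perturbed data, the finite-step convergence of NGA holds with an expected number of steps that is polynomial in $n$, $d$ and $1/\sigma$, with exponents independent of $K$. This needs neither a rank assumption nor a good initial point. The proof rests on one quantity, $\omega(X)$, which also bounds the number of steps of $S$-PNGA and the number of sign changes of PAMe, uniformly in $\tau$. With a single-flip safeguard, the dependence on $K$ becomes polynomial too.

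It remains open whether the unmodified NGA has smoothed complexity polynomial in $K$. By Remark~\ref{rem:K}, a proof would have to use more information than $\omega(X)$ retains, for example the interaction of several consecutive steps.

\end{document}
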